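# Exact substitution principle for sample covariance matrices with an application to linear spectral statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the substitution principle of Zheng, Bai and Yao, the unbiased sample covariance matrix of $n$ observations obeys the same spectral CLT as the known-mean covariance matrix of $n-1$ observations. For Gaussian populations the two matrices have exactly the same law. We ask which other populations have this property. For every $n\ge3$ we construct non-Gaussian ones, with analytic densities and with any finite number of odd Hermite moments prescribed up to a small common factor. Assuming only finite variance, we then prove that a population in any dimension has the property if and only if it is a scalar solution, placed along a fixed direction, plus an independent Gaussian vector. Finally, for two or more i.i.d. coordinates, non-Gaussian populations can make the principle exact for the trace. Only Gaussian ones make it exact for the first two spectral moments jointly.

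## 1. Introduction

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent observations on a random vector $\mathbf x\in\mathbb R^p$ with mean $\boldsymbol\mu$ and covariance matrix $\boldsymbol\Sigma$, and put $N=n-1$. Two unbiased estimators of $\boldsymbol\Sigma$ are
$$
\mathbf S_n=\frac1N\sum_{i=1}^n(\mathbf x_i-\bar{\mathbf x})(\mathbf x_i-\bar{\mathbf x})^T,\qquad
\mathbf S_N^0=\frac1N\sum_{i=1}^N(\mathbf x_i-\boldsymbol\mu)(\mathbf x_i-\boldsymbol\mu)^T .
$$
The first estimates the mean. The second knows the mean but discards one observation.

Bai and Silverstein [1] proved a CLT for the linear spectral statistics (LSS) $\operatorname{tr}g(\mathbf S_N^0)$ when $p$ and $n$ grow proportionally. Pan [9] showed that estimating the mean shifts the limit. Zheng, Bai and Yao [13] explained the shift by their *substitution principle*: in the independent component model, the LSS of $\mathbf S_n$ and of $\mathbf S_N^0$ obey one and the same CLT. The adjustment from $n$ to $n-1$ has since appeared for other matrices, such as block correlation matrices [2]. All these results are asymptotic.

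The principle is motivated in [13] by a finite-sample fact. For a Gaussian population,
$$
\mathbf S_n\overset{d}{=}\mathbf S_N^0, \tag{1.1}
$$
because both sides are Wishart. Those authors then ask whether the *asymptotic consequences* of (1.1) extend to other populations. We ask whether (1.1) itself does. For which populations does an unknown mean cost exactly one observation?

We have not found this question in the literature. The closest work concerns the problem of Kagan, Linnik and Rao [8, p. 466], whether a chi-square sample variance forces a scalar population to be Gaussian. It does when $n=2$ or the population is symmetric (Ruben [11]), when the property holds at two sample sizes (Ruben [12], Bondesson [3]), and under infinite divisibility (Golikova and Kruglov [6]). Ejsmont and Lehner [4] survey the problem and solve its free analogue. There the target law is prescribed, whereas in (1.1) both sides depend on the unknown population. For $n=2$ and a symmetric scalar population, (1.1) is the equation by which Pólya [10] characterized the Gaussian law.

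These results suggest that (1.1) characterizes normality. Our first theorem shows that it does not, at any sample size. Our second shows that for $n\ge3$ the exceptions are essentially one-dimensional. It needs no symmetry, no independence of coordinates and no moment beyond the second. Our third theorem returns to the model of [13] and shows that two LSS already separate $\mathbf S_n$ from $\mathbf S_N^0$ for every non-Gaussian population with i.i.d. coordinates.

Sections 2 and 3 treat scalar and vector populations, and Section 4 treats LSS. Section 5 contains the proofs. The Appendix shows that the classification fails for $n=2$.

## 2. Exact substitution principle for the sample variance

Neither side of (1.1) changes under translation. We therefore work throughout under the following assumption.

**Assumption (a).** The population is real, $\mathbb E\mathbf x=0$ and $\mathbb E|\mathbf x|^2<\infty$.

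Call the population *exact at $n$* if (1.1) holds. Linear images of an exact population are exact. For a scalar population $X$, exactness means
$$
\sum_{i=1}^n(X_i-\bar X)^2\overset d=\sum_{i=1}^{n-1}X_i^2 .
$$

We first record necessary conditions, which parallel the results of [3, 11, 12] for the chi-square problem. Put $q=N/n$. For standard Gaussian variables $s,s'$ with correlation $t$, let $\rho_k(t)=\mathbb E(ss')^k/\mathbb Es^{2k}$, and set
$$
\lambda_{n,k}=\frac{Nq^{k-1}\rho_k(1/N)}{1-q^{k-1}}>0 .
$$

**Proposition 2.1.** *Let $X$ have variance one and cumulants $\kappa_j$, and be exact at some $n\ge2$.*

*(i) $X$ has an exponential moment, and its law is determined by $n$ and its odd cumulants. In particular, if $X$ is symmetric, then it is Gaussian.*

*(ii) If $X$ is not Gaussian, then the least $k\ge3$ with $\kappa_k\ne0$ is odd, $\kappa_j=0$ for even $j$ with $4\le j<2k$, and*
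$$
\mathbb EX^{2k}=(2k-1)!!-\frac12\binom{2k}{k}\lambda_{n,k}\,\kappa_k^2. \tag{2.1}
$$

*(iii) If $X$ is also exact at a second sample size, then it is Gaussian.*

For example, every standardized exact law satisfies
$$
\mathbb EX^4=3,\qquad \mathbb EX^6=15-\frac{6N^2+4}{2n-1}\,(\mathbb EX^3)^2 .
$$
Formally, the odd cumulants are free and determine the even ones. The difficulty is to obtain a probability law in this way. Let $\varphi$ be the standard Gaussian density and $\mathrm{He}_j$ the monic Hermite polynomials orthogonal for $\varphi$.

**Theorem 2.1.** *Let $n\ge3$, $m\ge1$ and $\theta_1,\dots,\theta_m\in\mathbb R$. For every sufficiently small $\varepsilon>0$ there is a real-analytic probability density $f$ with mean zero which is exact at $n$ and satisfies*
$$
\sup_x\Big|\frac{f(x)}{\varphi(x)}-1\Big|=O(\varepsilon),\qquad
\int \mathrm{He}_{2j+1}(x)f(x)\,dx=\varepsilon\theta_j\quad(1\le j\le m).
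$$

If some $\theta_j\neq0$, this law is not Gaussian. Since $m$ is arbitrary, no smooth family with finitely many parameters contains all exact laws. By (2.1), the square of a non-Gaussian exact variable is not a multiple of a $\chi^2_1$ variable. So in these examples (1.1) holds although neither side has a scaled chi-square law.

## 3. Exact substitution principle for the unbiased sample covariance matrix

The next theorem reduces the problem in every dimension to the scalar one.

**Theorem 3.1.** *Let $n\ge3$ and $p\ge1$. A population satisfying Assumption (a) is exact at $n$ if and only if*
$$
\mathbf x\overset d=X\mathbf a+\mathbf z, \tag{3.1}
$$
*where $\mathbf a\in\mathbb R^p$ is fixed, the scalar $X$ is exact at $n$, and $\mathbf z$ is a centered, possibly degenerate, Gaussian vector independent of $X$.*

With Theorem 2.1, this gives non-Gaussian solutions of (1.1) for every $p$, every $n\ge3$ and every $\boldsymbol\Sigma\ne0$. They cannot, however, be built from identically distributed components.

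**Assumption (b).** $\mathbf x=\boldsymbol\Gamma(X^{(1)},\dots,X^{(p)})^T$, where the $X^{(a)}$ are independent copies of a variable $X$ with mean zero and variance one.

**Corollary 3.1.** *Under Assumption (b) with $\operatorname{rank}\boldsymbol\Gamma\ge2$, the population is exact at some $n\ge3$ if and only if $X$ is Gaussian.*

Indeed, choose $\mathbf u\perp\mathbf a$ with $\boldsymbol\Gamma^T\mathbf u\ne0$. Then $\langle\mathbf u,\mathbf x\rangle$ is Gaussian, and by Cramér's theorem so are its independent summands.

**Remark 3.1.** The same proof shows, for $n\ge3$, that $N\mathbf S_n$ is Wishart with $N$ degrees of freedom if and only if (3.1) holds with an $X$ whose sample variance is a multiple of a $\chi_N^2$ variable. One deletes the second term in the definition of $L_r$ below, and obtains exponential moments from $|\mathbf x_1-\mathbf x_2|^2\le2N\operatorname{tr}\mathbf S_n$. Thus the matrix form of the problem in [8] is equivalent to its scalar form, which we do not address.

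## 4. Application to linear spectral statistics

Equality in law of the eigenvalues is weaker than (1.1). We examine it in the diagonal case of Assumption (d2) of [13].

**Assumption (c).** $\boldsymbol\Gamma^T\boldsymbol\Gamma=\operatorname{diag}(t_1,\dots,t_p)$, and at least two of the $t_a$ are positive.

This allows every covariance matrix of rank at least two.

**Theorem 4.1.** *Let $n\ge3$ and let Assumptions (b) and (c) hold.*

*(i) $\operatorname{tr}\mathbf S_n\overset d=\operatorname{tr}\mathbf S_N^0$ if and only if $X$ is exact at $n$.*

*(ii) $(\operatorname{tr}\mathbf S_n,\operatorname{tr}\mathbf S_n^2)\overset d=(\operatorname{tr}\mathbf S_N^0,\operatorname{tr}(\mathbf S_N^0)^2)$ if and only if $X$ is Gaussian.*

The pair in (ii) is the one from which John's sphericity statistic is formed. By the Cramér–Wold theorem, for every non-Gaussian $X$ and every $n\geq 3$ there is a polynomial $g$ of degree at most two for which $\operatorname{tr}g(\mathbf S_n)$ and $\operatorname{tr}g(\mathbf S_N^0)$ have different laws.

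## 5. Proofs

The auxiliary lemmas are stated and proved in Section 5.5. Write $\mathbf W=N\mathbf S_n$, $\mathbf W^0=N\mathbf S_N^0$ and $\mathbf P=\mathbf I_n-n^{-1}\mathbf 1\mathbf 1^T$. Thus $P_{ii}=q$ and $P_{ij}=-1/n$ for $i\ne j$. Fix an $N\times n$ matrix $\mathbf H$, with columns $\mathbf h_i$, such that $\mathbf H\mathbf H^T=\mathbf I_N$ and $\mathbf H^T\mathbf H=\mathbf P$.

### 5.1. Proof of Proposition 2.1

We begin with an identity valid in any dimension. Let $\mathbf x$ be exact with covariance $\mathbf I_p$. By Lemma 5.1, the expansion into homogeneous polynomials
$$
K(\mathbf u)=\log\mathbb Ee^{\langle\mathbf u,\mathbf x\rangle}-\tfrac12|\mathbf u|^2=\sum_{j\ge3}K_j(\mathbf u)
$$
converges near zero and determines the law of $\mathbf x$.

The matrix $\mathbf Y=(\mathbf x_1,\dots,\mathbf x_n)\mathbf H^T$ satisfies $\mathbf Y\mathbf Y^T=\mathbf W$. For small $p\times N$ matrices $\mathbf T$,
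$$
\mathbb Ee^{\langle\mathbf T,\mathbf Y\rangle-|\mathbf T|^2/2}=\exp\sum_{i=1}^nK(\mathbf T\mathbf h_i).
$$
Take the part of a given degree in $\mathbf T$, and average it over a matrix $\mathbf T$ with independent $\mathcal N(0,\mathbf C)$ columns. The left side becomes the expectation of a polynomial in $\mathbf Y$ that is invariant under right multiplication by orthogonal matrices. It therefore depends only on the law of $\mathbf W$. The same holds for $(\mathbf x_1,\dots,\mathbf x_N)$ and $\mathbf W^0$.

Put $\mathbf g_i=\mathbf T\mathbf h_i$, so that $\mathbb E\mathbf g_i\mathbf g_j^T=P_{ij}\mathbf C$, and let $\mathbf g\sim\mathcal N(0,\mathbf C)$. Exactness gives, degree by degree,
$$
\mathbb E\exp\sum_iK(\mathbf g_i)=\big(\mathbb E\exp K(\mathbf g)\big)^N .
$$
Taking formal logarithms, we obtain for every $\mathbf C\ge0$
$$
\sum_{r\ge1}\frac1{r!}L_r(K,\dots,K)=0, \tag{5.1}
$$
where, with cum denoting the joint cumulant,
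$$
L_r(F_1,\dots,F_r)=\operatorname{cum}\Big(\sum_iF_1(\mathbf g_i),\dots,\sum_iF_r(\mathbf g_i)\Big)-N\operatorname{cum}\big(F_1(\mathbf g),\dots,F_r(\mathbf g)\big).
$$
In each total degree, (5.1) is a finite sum. For $F$ homogeneous of even degree $j\ge4$,
$$
L_1(F)=-N(1-q^{j/2-1})\,\mathbb EF(\mathbf g). \tag{5.2}
$$
Taking $\mathbf C$ of rank one shows that $L_1(F)\equiv0$ only if $F=0$. For $F,G$ homogeneous of odd degrees with sum $j$,
$$
L_2(F,G)=-N(1-q^{j/2-1})\,\mathbb E(FG)(\mathbf g)+nN\,\mathbb EF(\mathbf g_1)G(\mathbf g_2). \tag{5.3}
$$

By (5.1) and (5.2), each $K_j$ with $j$ even is determined by the preceding ones. This proves (i).

Let $K_k$ be the first nonzero term. In degrees below $2k$ only $L_1$ occurs in (5.1). Hence $K_j=0$ for even $j<2k$, and $k$ is odd. In degree $2k$,
$$
L_1(K_{2k})+\tfrac12L_2(K_k,K_k)=0. \tag{5.4}
$$
For $p=1$, put $A=\kappa_{2k}/(2k)!$ and $A'=\kappa_k^2/(2\,k!^2)$. The correlation of $g_1$ and $g_2$ is $-1/N$, so (5.4) reads
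$$
A+A'=-\lambda_{n,k}A'. \tag{5.5}
$$
The even part of $\exp K(u)$ is $1+(A+A')u^{2k}+\cdots$, which gives (2.1).

For (iii), it suffices to show that $\lambda_{n,k}$ is strictly increasing in $n$. Let $U$ be uniform on $[-1,1]$, and let $V$ be the cosine of an independent uniform angle. In polar coordinates, $\rho_k(t)$ is a positive constant times
$$
\mathbb E(t+V)^k=kt\,\mathbb E(tU+V)^{k-1},
$$
where the equality holds because the left side is odd in $t$. So the numerator of $\lambda_{n,k}$ is a positive constant times $G(1/n)$, where $G(t)=\mathbb E(tU+(1-t)V)^{k-1}$.

The function $G$ is convex, and $G'(1/2)$ has the sign of $\mathbb E(U^2-V^2)(U+V)^{k-3}$. This expectation is negative: the integrand is antisymmetric, and the joint density is larger at $(u,v)$ than at $(v,u)$ exactly when $u^2<v^2$. Thus the numerator increases with $n\ge2$, while the denominator decreases. ∎

### 5.2. Proof of Theorem 3.1

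*Sufficiency.* It is enough to treat $\mathbf x=(X,Z_1,\dots,Z_p)^T$ with independent standard Gaussian $Z_j$, since (3.1) is a linear image of this vector. Then $\mathbf W$ is the Gram matrix of $\boldsymbol\eta=\mathbf H(X_1,\dots,X_n)^T$ and $p$ independent standard Gaussian vectors in $\mathbb R^N$. By rotation invariance, its conditional law given $\boldsymbol\eta$ depends only on $|\boldsymbol\eta|$. The same description holds for $\mathbf W^0$ with $\boldsymbol\eta^0=(X_1,\dots,X_N)^T$. Exactness of $X$ says that $|\boldsymbol\eta|\overset d=|\boldsymbol\eta^0|$.

*Necessity.* After restricting to the range of $\boldsymbol\Sigma$ and standardizing, we may assume $\boldsymbol\Sigma=\mathbf I_p$ and $K\ne0$. We must show that $K$ depends on a single linear form. The corresponding coordinate is then exact, and it is independent of the orthogonal coordinates, which are Gaussian.

**Step 1: the leading term for $p=2$.** Write $K=K(u,v)$. By (5.4) and Lemma 5.2, the Hessian determinant of $K_k$ vanishes. A binary form with this property is a multiple of a power of a linear form. Indeed, for $F(t)=K_k(t,1)$ the condition is $kFF''=(k-1)F'^2$, so $F^{1/k}$ is affine on an interval. After a rotation, $K_k=cu^k$ with $c\ne0$.

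**Step 2: the higher terms for $p=2$.** Let $a_*$ be the least even $a$ such that $u^av$ occurs in $K$, with $a_*=\infty$ if there is none. By Step 1, $a_*>k$. Fix an integer $d$ with $1\le d\le a_*-k$, and give $u^av^b$ the weight $a-db$. We claim that every monomial of $K$ has weight at least $k$.

Suppose not. Among the monomials of weight less than $k$, choose $u^av^b$ with $b$ minimal and then with $a$ minimal. Call its weight $w$. Clearly $b\ge1$.

Consider a product of $r\ge2$ monomials of $K$ whose total degree in $v$ is $b$. If every factor has $v$-degree less than $b$, the product has weight at least $2k>w+k$. Otherwise its weight is at least $w+(r-1)k$. So every such product has weight at least $w+k$, with equality only for $u^k\cdot u^av^b$.

Identity (5.1) holds separately in each bidegree, as one sees by replacing $\mathbf C$ with $\mathbf D\mathbf C\mathbf D$ for diagonal $\mathbf D$. There are two cases.

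- If $a+b$ is even, bidegree $(a,b)$ gives $L_1(u^av^b)=0$. This contradicts (5.2).
- If $a+b$ is odd, bidegree $(a+k,b)$ gives $L_1(R)+L_2(u^k,u^av^b)=0$ for some form $R$. Lemma 5.2 yields $k(k-1)b(b-1)=0$, so $b=1$. Then $a$ is even and $a<k+d\le a_*$, contradicting the definition of $a_*$.

This proves the claim.

**Step 3: positivity.** Suppose $a_*<\infty$, and take $d=a_*-k$. By the claim,
$$
K(u,v)=K(u,0)+c'u^{a_*}v+O(u^{a_*+1}),\qquad c'\ne0 .
$$
Write $\mathbf x=(X,Y)^T$. Setting $u=0$ shows that $Y$ is standard Gaussian. Differentiating the moment generating function $a_*$ times in $u$ at zero gives
$$
\mathbb E\big[X^{a_*}e^{vY}\big]=e^{v^2/2}\big(\mathbb EX^{a_*}+a_*!\,c'v\big)
$$
for small $v$. Both sides are entire in $v$, so the identity holds for all real $v$. The left side is nonnegative because $a_*$ is even, but the right side changes sign.

Hence $a_*=\infty$. Then $d$ may be taken arbitrarily large, and the claim gives $K(u,v)=K(u,0)$.

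**Step 4: general $p$.** Let $\mathbf e$ maximize $|K_k|$ on the unit sphere, and let $\mathbf e'\perp\mathbf e$ be a unit vector. By Steps 1–3, $K(u\mathbf e+v\mathbf e')$ depends only on one form $\alpha u+\alpha'v$, and its leading term is $c(\alpha u+\alpha'v)^k$ with $c\alpha\ne0$. The derivative of $K_k$ at $\mathbf e$ in the direction $\mathbf e'$ vanishes, so $\alpha'=0$. As $\mathbf e'$ is arbitrary, $K(\mathbf u)$ depends only on $\langle\mathbf u,\mathbf e\rangle$. ∎

### 5.3. Proof of Theorem 4.1

The nonzero eigenvalues of $\mathbf W$ are those of $\sum_at_a\boldsymbol\eta_a\boldsymbol\eta_a^T$, where the $\boldsymbol\eta_a$ are independent copies of $\boldsymbol\eta=\mathbf H(X_1,\dots,X_n)^T$. For $\mathbf W^0$, replace $\boldsymbol\eta$ by $\boldsymbol\eta^0=(X_1,\dots,X_N)^T$. Both "if" statements follow.

Suppose the traces have the same law. By Lemma 5.1, $X$ has an exponential moment. The $j$th cumulant of $\operatorname{tr}\mathbf W$ is $\sum_at_a^j$ times that of $|\boldsymbol\eta|^2$. Hence $|\boldsymbol\eta|$ and $|\boldsymbol\eta^0|$ have the same even moments. Their symmetrizations have exponential moments, so their laws agree. This proves (i).

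For (ii), suppose that $X$ is exact and non-Gaussian. Take $k$ from Proposition 2.1 and put $\lambda=\lambda_{n,k}$. We exhibit a polynomial in the two traces whose expectations differ.

**Step 1: reduction to two norms.** Put $e_1=\operatorname{tr}\mathbf W$ and
$$
e_2=\tfrac12(e_1^2-\operatorname{tr}\mathbf W^2)=\sum_{a<b}t_at_b\big(|\boldsymbol\eta_a|^2|\boldsymbol\eta_b|^2-\langle\boldsymbol\eta_a,\boldsymbol\eta_b\rangle^2\big),
$$
and define
$$
\Phi(\mathbf W)=\sum_{l=0}^k(-1)^l\binom kl\binom{2k-2l}{k-l}^{-1}e_1^{2k-2l}e_2^l .
$$
This polynomial is even in each $\boldsymbol\eta_a$ and homogeneous of total degree $4k$. By the binomial theorem, its part of bidegree $(2k,2k)$ in $(\boldsymbol\eta_a,\boldsymbol\eta_b)$ is $(t_at_b)^k\langle\boldsymbol\eta_a,\boldsymbol\eta_b\rangle^{2k}$.

Let $1+R(\mathbf w)$ be the even part of $e^{-|\mathbf w|^2/2}\mathbb Ee^{\langle\mathbf w,\boldsymbol\eta\rangle}$. By (5.5), the series $R$ begins with $A'\Delta$, where
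$$
\Delta=F_2-\lambda F_1,\qquad F_1=\sum_iw_i^{2k},\qquad F_2=\sum_{i\ne j}w_i^kw_j^k,\qquad w_i=\langle\mathbf h_i,\mathbf w\rangle .
$$
For $\boldsymbol\eta^0$, the leading form $\Delta^0=F_2^0-\lambda F_1^0$ is obtained by replacing the $\mathbf h_i$ with the $N$ coordinate vectors.

The expectation of $\Phi(\mathbf W)$ equals that of $\prod_a(1+R(\partial_{\boldsymbol\eta_a}))\Phi$ at independent standard Gaussian vectors. Expand the product.

- By rotation invariance, the terms with at most one factor $R$ depend only on the law of $|\boldsymbol\eta|$. They are the same for $\mathbf W^0$.
- Terms with three or more factors vanish, because their order exceeds $4k$.
- In a term with two factors, only $\Delta$ and the part of $\Phi$ of bidegree $(2k,2k)$ contribute.

With the Fischer inner product $[F,G]=F(\partial)G$ on forms of equal degree [5], we obtain
$$
\mathbb E\Phi(\mathbf W)-\mathbb E\Phi(\mathbf W^0)=(2k)!\,A'^2\big([\Delta,\Delta]-[\Delta^0,\Delta^0]\big)\sum_{a<b}(t_at_b)^k .
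$$
It remains to prove $[\Delta,\Delta]<[\Delta^0,\Delta^0]$. Direct computation gives
$$
[\Delta^0,\Delta^0]=N(2k)!\,\lambda^2+2N(N-1)\,k!^2 . \tag{5.6}
$$

**Step 2: the terms containing $\lambda$.** Since $[w_i^{2k},G]=(2k)!\,G(\mathbf h_i)$,
$$
[F_1,F_1]=N(2k)!\,(q^{2k-1}+n^{1-2k})\le N(2k)!\,q^{k-1},
$$
$$
[F_1,F_2]=N(2k)!\,\big(-2q^kn^{1-k}+(N-1)n^{1-2k}\big)\ge-2N(2k)!\,q^kn^{1-k}.
$$
Hence $\lambda^2[F_1,F_1]-2\lambda[F_1,F_2]\le N(2k)!\lambda^2$ as soon as $\lambda(1-q^{k-1})\ge4q^kn^{1-k}$. This condition is equivalent to $\rho_k(1/N)\ge4n^{-k}$.

By Wick's formula, $\rho_k(t)=\mathbb Et^J$, where $J$ counts the pairs joining two groups of $k$ points in a uniform random pairing. Here $J$ is odd and $\mathbb P(J=k)=k!/(2k-1)!!\le2/5$. So $\rho_k(1/N)\ge\frac35N^{2-k}\ge\frac35n^{2-k}>4n^{-k}$, as required.

**Step 3: the remaining term.** We use
$$
[w_i^kw_j^k,w_l^kw_m^k]=k!^2\sum_r\binom kr^2(P_{il}P_{jm})^{k-r}(P_{im}P_{jl})^r .
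$$
Let $\phi$ be a uniform angle. If the pairs $\{i,j\}$ and $\{l,m\}$ coincide, the sum equals $\pi_k=\mathbb E|q+e^{i\phi}/n|^{2k}$. If they share exactly one index, it equals
$$
n^{-k}\,\mathbb E\big(1/n-q+2i\sqrt{q/n}\cos\phi\big)^k,
$$
which has modulus at most $n^{-k}$. If they are disjoint, it equals $\binom{2k}kn^{-2k}$. Therefore
$$
\frac{[F_2,F_2]}{2nN\,k!^2}\le\Theta_k:=\pi_k+2(n-2)n^{-k}+\tfrac12(n-2)(n-3)\binom{2k}kn^{-2k}.
$$
By (5.6) and Step 2, it suffices that $\Theta_k<1-2/n$. Each term of $\Theta_k$ is nonincreasing in $k$.

For $n\ge4$, put $y=q/n$, so that $3/(4n)\le y\le3/16$. Then $1-\pi_3=y(6-18y+20y^2)\ge2.49/n$, while the other two terms of $\Theta_3$ sum to at most $0.41/n$. This settles $n\ge4$.

For $n=3$ we have $\Theta_5=15525/3^{10}+2/3^5<1/3$, which settles $k\ge5$.

Finally, for $n=k=3$ we have $\lambda=14/25$, and the exact formulas above give
$$
[\Delta,\Delta]=\tfrac19(1424+1600\lambda+1760\lambda^2)<320<144+1440\lambda^2=[\Delta^0,\Delta^0].\qquad∎
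$$

### 5.4. Proof of Theorem 2.1

We look for a moment generating function of the form $e^{u^2/2}\int e^{iu\xi}\nu(d\xi)$, with a complex measure $\nu$ close to $\delta_0$. To first order, exactness is a dilation equation for the even part of $\nu$. As in Linnik's theory of identically distributed linear forms [8], this equation has log-periodic resonances, which here impose infinitely many solvability conditions. The odd part of $\nu$ is invisible to first order. We use its quadratic effect to meet all these conditions.

Twice we use the following form of Graves' theorem [7].

**(G)** *Let $L$ be a bounded linear map between Banach spaces such that every $y$ has a preimage of norm at most $M\|y\|$. Let $F$ be a $C^1$ map with $\|F'-L\|\le1/(2M)$ on the closed ball of radius $r$ about $w_0$, and with $\|F(w_0)\|\le r/(2M)$. Then $F$ has a zero in this ball, and $F'$ is onto at that point.*

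(Subtracting such a preimage of the residual halves the residual. The same iteration applies to the linear map $F'$.)

**Step 1: notation.** Let $\mathcal A$ be the Banach space of real, locally absolutely continuous functions on $\mathbb R$ with finite norm
$$
\|a\|=\int\big(|a|+(1+|\xi|)|a'|\big)e^{\xi^2}d\xi .
$$
Put $\|a\|_0=\int|a|e^{\xi^2}d\xi$. Let $\mathcal A_e$ be the subspace of even functions. Let $\mathcal O$ be the subspace of odd functions with $\int\xi^{2j+1}a=0$ for $0\le j\le m$, and let $\mathcal D=\mathcal O\cap C_c^\infty(\mathbb R\setminus\{0\})$.

For $2\le r\le n$, consider on $\mathbb R^r$ the quadratic forms
$$
Q_r(\xi)=|\xi|^2-\frac1n\Big(\sum_i\xi_i\Big)^2,\qquad Q_r^0(\xi)=|\xi|^2 .
$$
Each such form $Q$ is symmetric in the coordinates and satisfies $0\le Q\le|\xi|^2$. Because $n\ge3$, it has rank at least two. Define the even function $T_Q(a_1,\dots,a_r)$ by
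$$
\int\psi\,T_Q(a_1,\dots,a_r)=\int\psi\big(\sqrt{Q(\xi)}\big)\prod_ia_i(\xi_i)\,d\xi\qquad\text{for all bounded even }\psi .
$$

Let $\ell=\log(1/q)$ and $\mathbb T=\mathbb R/\ell\mathbb Z$. For even $\beta$, put
$$
U\beta(\xi)=q^{-3/2}\beta(\xi/\sqrt q),\qquad
\Pi\beta(\tau)=\sum_{j\in\mathbb Z}e^{3(\tau+j\ell)/2}\beta\big(e^{(\tau+j\ell)/2}\big).
$$
Then $\Pi U=\Pi$, and $\Pi\beta$ is the density of the image of $\xi^2\beta(\xi)d\xi$ under $\xi\mapsto\log\xi^2\in\mathbb T$. By Lemma 5.4, $\Pi\beta=0$ is the solvability condition for $(I-U)v=\beta$ in $\mathcal A_e$.

The maps $\Pi T_Q$ gain half a derivative, which we measure as follows. Let
$$
\gamma(t)=e^{-t}(1-e^{-t})^{-1/2}\mathbf 1_{t>0},\qquad \gamma_1(t)=\pi^{-1}e^{-t/2}\gamma(t).
$$
Their Laplace transforms are Beta integrals with product $1/(1+s)$. So $\Lambda z=\gamma_1*(z+z')$ inverts convolution with $\gamma$ on $\mathbb T$. Let $\mathcal Z=\gamma*W^{1,1}(\mathbb T)$, with norm $\|\Lambda z\|_1+\|\Lambda z'\|_1$, and let $\mathcal Z_0$ be its subspace of mean-zero functions.

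Trigonometric polynomials are dense in $\mathcal Z$, and translations are isometries. The inclusion $W^{2,1}(\mathbb T)\subset\mathcal Z$ is compact, because convolution with an integrable function on $\mathbb T$ is a norm limit of finite-rank operators.

By Lemma 5.3, $B(a,b)=\Pi T_{Q_2}(a,b)$ is a bounded symmetric bilinear map from $\mathcal A\times\mathcal A$ to $\mathcal Z$. For odd $a,b$, and with $b^{[s]}(\xi)=e^{-s}b(e^{-s/2}\xi)$,
$$
\int_{\mathbb T}B(a,b)=-\frac2n\int\xi a\int\xi b,\qquad B(a^{[s]},b^{[s]})=B(a,b)(\cdot-s). \tag{5.7}
$$

**Step 2: a regular zero of $B$.** We find an odd $a_*\in\mathcal A$ that satisfies
$$
\int\xi a_*=0,\qquad\int\xi^{2j+1}a_*=(-1)^{j+1}\theta_j\quad(1\le j\le m), \tag{5.8}
$$
and
$$
B(a_*,a_*)=0,\qquad B(a_*,\mathcal O)=\mathcal Z_0. \tag{5.9}
$$

Take $a_0$ and $\mathcal H$ from Lemma 5.5(i). By part (ii) of that lemma, there are $b_1,\dots,b_J\in\mathcal D$ such that the $B(b_j,b_j)$ span $\mathcal Z_0$ modulo $B(a_0,\mathcal H)$. Define $F:\mathcal H\times\mathbb R^J\to\mathcal Z_0$ by
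$$
F(h,t)=B(a_0+h,a_0+h)+\sum_{j\le J}(1+t_j)^2B(b_j,b_j).
$$
Its derivative $L=F'(0)$ is onto. Choose $M$ as in (G), and then $r>0$ such that $\|F'-L\|\le1/(4M)$ on the ball of radius $r$. By Lemma 5.5(ii) again, choose $b_{J+1},\dots,b_{J'}\in\mathcal D$ such that
$$
F_\infty=F+\sum_{J<j\le J'}B(b_j,b_j)\qquad\text{satisfies}\qquad\|F_\infty(0)\|\le r/(4M).
$$
Adding this constant does not change the derivative.

We now place the $b_j$ at widely separated scales. For $s\in\ell\mathbb N$, put
$$
a=a_0+h+\sum_{j\le J'}(1+t_j)\,b_j^{[js]},\qquad F_s(h,t)=B(a,a),
$$
where $t_j=0$ for $j>J$. By (5.7), the diagonal terms of $F_s$ sum to $F_\infty$. By (5.7) and Lemma 5.5(iii), the cross terms and their derivatives in $(h,t)$ tend to zero uniformly on the ball as $s\to\infty$.

For large $s$, (G) gives a zero of $F_s$ at which $F_s'$ is onto. Let $a_*$ be the corresponding function $a$. Then $a_*-a_0\in\mathcal O$, and the range of $F_s'$ lies in $B(a_*,\mathcal O)$. This proves (5.8) and (5.9).

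**Step 3: the full equation.** For $v\in\mathcal A_e$ and $a\in a_*+\mathcal O$, let
$$
\nu=\delta_0+(\varepsilon^2v+i\varepsilon a)\,d\xi .
$$
Take the image of $\nu^{\otimes n}$ under $\xi\mapsto|\mathbf H\xi|$, subtract the image of $\nu^{\otimes N}$ under $\xi\mapsto|\xi|$, and symmetrize about zero. Call the result $\mathcal R$. Our aim is $\mathcal R=0$.

Expand the tensor powers. The atoms cancel, all terms with an odd number of factors $a$ vanish, and $T_{Q_r^0}$ vanishes whenever one argument is odd. Thus $\mathcal R$ has the real density
$$
\varepsilon^2\Big\{-N(I-U)v-\binom n2T_{Q_2}(a,a)+\varepsilon^2E_\varepsilon(v,a)\Big\}.
$$
Here $E_\varepsilon$ is a finite sum of terms $T_Q$ with arguments $v$ and $a$, whose coefficients are polynomials in $\varepsilon$.

Let $\mathcal Y=\{\beta\in\mathcal A_e:\Pi\beta\in\mathcal Z\}$, with norm $\|\beta\|+\|\Pi\beta\|_{\mathcal Z}$. Fix an even $\beta_*\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\int\beta_*=0$ and $\int\xi^2\beta_*=1$. By Lemma 5.3,
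$$
\Psi_\varepsilon(v,a,t)=\varepsilon^{-2}\mathcal R-t\beta_*
$$
maps into $\mathcal Y$. As $\varepsilon\to0$, it converges to $\Psi_0$ together with its derivative, uniformly on bounded sets.

By (5.9) and Lemma 5.4, $\Psi_0(v_*,a_*,0)=0$ for some $v_*\in\mathcal A_e$. The derivative at this point is
$$
(v,b,t)\longmapsto-N(I-U)v-nN\,T_{Q_2}(a_*,b)-t\beta_* .
$$
It is onto. Given $\beta\in\mathcal Y$, first choose $t$ so that $\Pi(\beta+t\beta_*)\in\mathcal Z_0$. By (5.9), choose $b\in\mathcal O$ so that $\Pi\big(\beta+t\beta_*+nN\,T_{Q_2}(a_*,b)\big)=0$. Then Lemma 5.4 provides $v$.

By (G), for all small $\varepsilon$ the map $\Psi_\varepsilon$ has a zero in a fixed ball. At this zero, $\mathcal R=\varepsilon^2t\beta_*$. Comparing total masses gives $\nu(\mathbb R)^n=\nu(\mathbb R)^N$, and so $\nu(\mathbb R)=1$. Since also $\int\xi\,d\nu=0$, both images have second moment $N\int\xi^2d\nu$. Hence $t=0$ and $\mathcal R=0$.

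**Step 4: the population.** Put
$$
f(x)=\varphi(x)\int e^{i\xi x+\xi^2/2}\,\nu(d\xi).
$$
The integral is entire in $x$. On $\mathbb R$ it is real and uniformly $1+O(\varepsilon)$. Moreover,
$$
\int e^{ux}f(x)\,dx=e^{u^2/2}\int e^{iu\xi}\,\nu(d\xi).
$$
So $f$ is a probability density with $\int\mathrm{He}_jf=i^j\int\xi^jd\nu$. By (5.8), it has mean zero and the required Hermite moments.

For a sample from $f$, the moment generating functions of $\boldsymbol\eta$ and $\boldsymbol\eta^0$ are
$$
e^{|\mathbf w|^2/2}\int e^{i\langle\mathbf w,\mathbf H\xi\rangle}d\nu^{\otimes n}
\qquad\text{and}\qquad
e^{|\mathbf w|^2/2}\int e^{i\langle\mathbf w,\xi\rangle}d\nu^{\otimes N}.
$$
Since $\mathcal R=0$, they have the same average over every sphere centered at zero. Thus $\boldsymbol\eta$ and $\boldsymbol\eta^0$ have the same law after an independent uniform rotation. Hence $|\boldsymbol\eta|\overset d=|\boldsymbol\eta^0|$, which is exactness. ∎

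### 5.5. Technical lemmas

**Lemma 5.1.** *Under Assumption (a), if $\operatorname{tr}\mathbf W\overset d=\operatorname{tr}\mathbf W^0$ for some $n\ge2$, then $\mathbb Ee^{c|\mathbf x|}<\infty$ for some $c>0$.*

*Proof.* Put $r_i=|\mathbf x_i|$ and $m_j=\mathbb Er_1^j$. We have $\operatorname{tr}\mathbf W\le q(\sum r_i)^2$.

Let $j\ge3$ and suppose $m_{j-1}<\infty$. Let $\psi(y)=y^{j/2}$ on $[0,R]$, continued along its tangent for $y>R$. This function is convex and superadditive, and $\frac d{ds}\psi(qs^2)\le js^{j-1}$. Comparing $\sum r_i$ with its largest term gives
$$
N\,\mathbb E\psi(r_1^2)\le\mathbb E\psi(\operatorname{tr}\mathbf W^0)=\mathbb E\psi(\operatorname{tr}\mathbf W)\le n\,\mathbb E\psi(qr_1^2)+jn^{j+1}m_{j-1}m_1 .
$$
All these expectations are finite. The difference $N\psi(y)-n\psi(qy)$ is nonnegative by convexity, and it equals $N(1-q^{j/2-1})y^{j/2}$ for $y\le R$. Letting $R\to\infty$ gives $m_j<\infty$. By induction, all moments are finite.

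Now take $\psi(y)=y^{j/2}$ and expand $(\sum r_i)^j$. The numbers $u_j=m_j/j!$ satisfy
$$
N(1-q^{j/2-1})\,u_j\le q^{j/2}\sum u_{j_1}\cdots u_{j_n},
$$
where the sum runs over $j_1+\dots+j_n=j$ with all $j_i<j$. It has at most $(j+1)^n$ terms, and $q^{j/2}(j+1)^n\to0$. Induction gives $u_j\le C^j$ for some $C$. ∎

The next lemma uses Cayley's operator from classical invariant theory.

**Lemma 5.2.** *Let $p=2$ and $n\ge3$, and let $F,G$ be forms of odd degrees $j,j'\ge3$. If $L_1(R)+L_2(F,G)=0$ for some form $R$ of degree $j+j'$ and all $\mathbf C$, then*
$$
F_{uu}G_{vv}-2F_{uv}G_{uv}+F_{vv}G_{uu}=0 .
$$

*Proof.* By (5.2) and (5.3), $\mathbb EF(\mathbf g_1)G(\mathbf g_2)=\mathbb E\widetilde R(\mathbf g)$ for some polynomial $\widetilde R$. Apply $4\partial_{C_{11}}\partial_{C_{22}}-\partial_{C_{12}}^2$ to both sides, using the heat equation for Gaussian expectations.

On the right, the operator acts on $\widetilde R$ as $\partial_u^2\partial_v^2-(\partial_u\partial_v)^2=0$. On the left, with $\mathbf g_i=(u_i,v_i)$ and indices in $\{1,2\}$, it acts as
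$$
\Big(\sum P_{il}\partial_{u_i}\partial_{u_l}\Big)\Big(\sum P_{il}\partial_{v_i}\partial_{v_l}\Big)-\Big(\sum P_{il}\partial_{u_i}\partial_{v_l}\Big)^2=\frac{n-2}n\,(\partial_{u_1}\partial_{v_2}-\partial_{u_2}\partial_{v_1})^2 .
$$
Now let $\mathbf C\to\mathbf w\mathbf w^T$, so that $\mathbf g_i=s_i\mathbf w$ with scalar Gaussian $s_i$. We obtain
$$
\mathbb E\big[s_1^{j-2}s_2^{j'-2}\big]\,(F_{uu}G_{vv}-2F_{uv}G_{uv}+F_{vv}G_{uu})(\mathbf w)=0 .
$$
The expectation is strictly negative, because every Wick pairing contains an odd number of factors $\mathbb Es_1s_2=-1/n$. ∎

The remaining lemmas use the notation of Section 5.4.

**Lemma 5.3.** *The multilinear maps $T_Q:\mathcal A^r\to\mathcal A_e$ and $\Pi T_Q:\mathcal A^r\to\mathcal Z$ are bounded. For arguments in $C_c^\infty(\mathbb R)$, the function $\Pi T_Q$ is smooth.*

*Proof.* By density, we may take $a_i\in C_c^\infty(\mathbb R)$. Write $T=T_Q(a_1,\dots,a_r)$ and $Da=(\xi a)'$, so that $\|Da\|_0\le\|a\|$. Since $Q\le|\xi|^2$, we have $\|T\|_0\le\prod\|a_i\|_0$. Homogeneity of $Q$ and the definition of $\Pi$ give
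$$
DT=\sum_iT_Q(a_1,\dots,Da_i,\dots,a_r),\qquad(\Pi T)'=\Pi T+\tfrac12\Pi DT. \tag{5.10}
$$
Iterating (5.10) shows that $\Pi T$ is smooth.

The first identity also bounds $\int|\xi T'|e^{\xi^2}$, so for $\|T\|$ it remains to bound $\int_0^1|T'|$. Choose linear coordinates in which $Q=|\eta|^2$ with $\eta\in\mathbb R^s$, $s\ge2$, and integrate out the kernel of $Q$, if any. Then
$$
T(\rho)=\tfrac12\rho^{s-1}\int_{S^{s-1}}A(\rho\omega)\,d\omega\quad(\rho>0),\qquad \|A\|_\infty+\|\nabla A\|_1\le C\prod\|a_i\| .
$$
Differentiating gives the required bound.

For the second map, it suffices to prove
$$
\|\Lambda\Pi T\|_1\le C\,\|a_1\|\prod_{i\ge2}\|a_i\|_0 . \tag{5.11}
$$
Indeed, any index may play the role of $1$. As $r\ge2$, we may apply (5.11) to the $i$th term of (5.10) with an index other than $i$.

Fix $\xi'=(\xi_2,\dots,\xi_r)$ and write $Q=\alpha(\xi_1-c)^2+d$. Here $\alpha\in\{q,1\}$, and $d>0$ for almost every $\xi'$. The image of $Qa_1(\xi_1)d\xi_1$ under $\tau=\log Q$ has density
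$$
\frac{b(\tau)}{\sqrt{1-de^{-\tau}}},\qquad
b(\tau)=\frac{e^{3\tau/2}}{2\sqrt\alpha}\sum_\pm a_1\Big(c\pm\sqrt{(e^\tau-d)/\alpha}\Big)\mathbf 1_{\tau>\log d}. \tag{5.12}
$$
The signed measure $\mu=b\,d\tau+db$ has total variation at most
$$
C\int\big(Q|a_1|+Q^{3/2}|a_1'|\big)d\xi_1\le C(1+|\xi'|)^3\|a_1\| .
$$
The density (5.12) equals $\int g_\sigma\,\mu(d\sigma)$, where
$$
g_\sigma(\tau)=e^{\sigma-\tau}(1-de^{-\tau})^{-1/2}\mathbf 1_{\tau>\sigma},\qquad\sigma\ge\log d .
$$
For $\sigma=\log d$, this is a translate of $\gamma$. For $\sigma>\log d$, put $y=e^\tau$ and $y_0=e^\sigma$ in the arcsine identity
$$
\frac1{\sqrt{y-d}}=\frac1\pi\int_{y_0}^y\frac{\sqrt{y_0-d}\;dw}{\sqrt{y-w}\,\sqrt{w-y_0}\,(w-d)} .
$$
Since $\gamma(\tau-\log w)=w/\sqrt{y(y-w)}$, it exhibits $g_\sigma$ as the convolution of $\gamma$ with a positive measure. That measure has mass at most one, because $g_\sigma\le\gamma(\cdot-\sigma)$.

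Thus (5.12) is the convolution of $\gamma$ with a measure of total variation at most $C(1+|\xi'|)^3\|a_1\|$. Periodizing and integrating over $\xi'$ proves (5.11). ∎

**Lemma 5.4.** *If $\beta\in\mathcal A_e$ and $\Pi\beta=0$, then $\beta=(I-U)v$ for some $v\in\mathcal A_e$.*

*Proof.* The hypothesis says that $\sum_{j\in\mathbb Z}U^j\beta(\xi)=0$ for $\xi\ne0$. Put
$$
v=\sum_{j\ge0}U^j\beta=-\sum_{j\ge1}U^{-j}\beta .
$$
The contribution of $|\xi|\ge1$ to $\|U^j\beta\|$ is at most $2q^{-j}\exp(1-q^{-j})\|\beta\|$. The $W^{1,1}(\mathbb R)$ norm of $U^{-j}\beta$ is at most $q^j\|\beta\|$. The first series thus controls $v$ on $|\xi|\ge1$ and the second on $|\xi|\le1$. Hence $v\in\mathcal A_e$, and $(I-U)v=\beta$. ∎

**Lemma 5.5.**

*(i) There are an odd $a_0\in C_c^\infty(\mathbb R\setminus\{0\})$ with the moments (5.8), and a closed subspace $\mathcal H\subset\mathcal O$ of functions supported in a common compact set, such that $B(a_0,\mathcal H)$ is closed and has finite codimension in $\mathcal Z_0$.*

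*(ii) The finite sums of functions $B(b,b)$, $b\in\mathcal D$, are dense in $\mathcal Z_0$.*

*(iii) Let $b\in\mathcal D$ and $R>0$. For large $s$, we have $\|B(a,b^{[s]})\|_{\mathcal Z}\le Ce^{-s}\|a\|$ for all odd $a\in\mathcal A$ supported in $[-R,R]$ with $\int\xi a=0$.*

*Proof.* (i) We have $Q_2=q(\xi_1-\xi_2/N)^2+c_0\xi_2^2$ with $c_0=(n-2)/N>0$. For $\xi_2>0$, put $\sigma=\log(c_0\xi_2^2)$. Choose $\chi\in C_c^\infty(\mathbb R)$ with $\sum_j\chi(\sigma+j\ell)=1$. Choose $a_0$ such that $a_0(\xi_2/N)=1$ whenever $\sigma\in\operatorname{supp}\chi$, and adjust it on a disjoint interval to obtain the moments (5.8).

For $z\in W^{1,1}(\mathbb T)$, define the odd function $h_z\in\mathcal A$ by
$$
h_z(\xi_2)=\sqrt q\,\xi_2^{-1}e^{-3\sigma/2}\chi(\sigma)z(\sigma),\qquad\xi_2>0 .
$$
By (5.12) and oddness, $B(a_0,h_z)$ is the periodization of $\int\gamma(\tau-\sigma)\,\omega(\tau-\sigma,\sigma)\,z(\sigma)\,d\sigma$, where
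$$
\omega(t,\sigma)=\tfrac12\chi(\sigma)e^{5t/2}\sum_\pm a_0\Big(\xi_2/N\pm\sqrt{e^\sigma(e^t-1)/q}\Big).
$$
The sum is even in the square root. So $\omega$ is smooth and compactly supported on $[0,\infty)\times\mathbb R$, and $\omega(0,\sigma)=\chi(\sigma)$.

Replacing $\omega$ by $\chi(\sigma)$ gives exactly $\gamma*z$. The remaining kernel is $\Omega(t,\sigma)=\gamma(t)(\omega(t,\sigma)-\chi(\sigma))$. Near $t=0+$ it is $t^{1/2}$ times a smooth function, and it decays exponentially in $t$. Thus $\Omega$ and $\partial_\sigma\Omega$ lie in $W^{1,1}(\mathbb R,dt)$, uniformly in $\sigma$. Since
$$
\frac d{d\tau}\int\Omega(\tau-\sigma,\sigma)z(\sigma)\,d\sigma=\int\big\{\Omega(\tau-\sigma,\sigma)z'(\sigma)+(\partial_\sigma\Omega)(\tau-\sigma,\sigma)z(\sigma)\big\}d\sigma,
$$
the remainder is bounded from $W^{1,1}(\mathbb T)$ to $W^{2,1}(\mathbb T)$. It is therefore compact as a map into $\mathcal Z$.

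So $z\mapsto B(a_0,h_z)$ is an isomorphism plus a compact operator, and hence is Fredholm. The requirement $h_z\in\mathcal O$ imposes finitely many continuous linear conditions. Let $\mathcal H$ consist of the elements of $\mathcal O$ supported in a fixed interval that contains the supports of all $h_z$. Then $B(a_0,\mathcal H)\subset\mathcal Z_0$ contains a closed subspace of finite codimension, and so is one itself.

(ii) The finite sums form a convex cone. If it is not dense, then by the Hahn–Banach theorem some nonzero continuous functional $\psi$ on $\mathcal Z_0$ is nonnegative on it. By (5.7), for $b\in\mathcal D$ the smooth periodic function $s\mapsto\psi(B(b,b)(\cdot-s))$ is nonnegative and has mean zero. So it vanishes identically.

Since $\psi\neq0$, it follows that for some $j\ne0$ the $j$th Fourier coefficient of $B(b,b)$ vanishes for every $b\in\mathcal D$. By polarization, with $\zeta=1-2\pi ij/\ell$,
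$$
\iint Q_2(\xi_1,\xi_2)^\zeta\,b_1(\xi_1)b_2(\xi_2)\,d\xi_1d\xi_2=0\qquad(b_1,b_2\in\mathcal D).
$$
The space $\mathcal D$ contains the derivatives of order $l=2m+2$ of all odd test functions on $\mathbb R\setminus\{0\}$. Hence, for $\xi_1,\xi_2>0$,
$$
\partial_{\xi_1}^l\partial_{\xi_2}^l\Big[\xi_2^{2\zeta}\big\{G(\xi_1/\xi_2)-G(-\xi_1/\xi_2)\big\}\Big]=0,\qquad G(t)=(1-2t/N+t^2)^\zeta .
$$
Expand in powers of $\xi_1/\xi_2$. As $\zeta$ is not real, no derivative of $\xi_2^{2\zeta-r}$ vanishes for integer $r$. So $G(t)-G(-t)$ is a polynomial. This is impossible: the roots of $1-2t/N+t^2$ lie on the unit circle, and they are branch points of $G(t)$ but regular points of $G(-t)$.

(iii) For fixed $\xi_1$, let $Z(\xi_1)$ be the periodized density of the image of $Q_2\,b(\xi_2)d\xi_2$ under $\log Q_2$. For $\xi_1$ near zero, neither $Q_2$ nor $\partial_{\xi_2}Q_2$ vanishes on the support of $b$. So $Z$ is a smooth $\mathcal Z$-valued function near zero. By (5.7), $B(a,b^{[s]})$ is a translate of
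$$
B(a^{[-s]},b)=e^{s/2}\int a(\xi)\,Z(e^{-s/2}\xi)\,d\xi .
$$
The moments of $a$ of orders $0$, $1$ and $2$ vanish. Taylor's formula therefore bounds the norm by $Ce^{s/2}e^{-3s/2}\|a\|$. ∎

## Appendix. Complement on Theorem 3.1

The condition $n\ge3$ cannot be dropped.

**Example A.1.** Let $n=2$ and $p\ge2$. Let $\mathbf w_0,\dots,\mathbf w_p$ be the vertices of a regular simplex centered at the origin, and let $\mathcal G$ be its symmetry group. The function $h(\mathbf x)=\tanh\sum_i\langle\mathbf w_i,\mathbf x\rangle^3$ is odd, $\mathcal G$-invariant and not identically zero.

Let $\mathcal K$ be the set of $\mathcal G$-invariant laws with $\mathbb E\mathbf x\mathbf x^T=\mathbf I_p$ and $\mathbb E|\mathbf x|^4\le p(p+2)$. This set is nonempty, convex and weakly compact, and its elements have mean zero.

Given a law in $\mathcal K$, form the symmetric law of $\mathbf y=(\mathbf x_1-\mathbf x_2)/\sqrt2$ and multiply it by $1+h$. The multiplication does not change expectations of even functions, and
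$$
\mathbb E|\mathbf y|^4=\tfrac12\mathbb E|\mathbf x|^4+\tfrac12p(p+2).
$$
We have thus defined a continuous map from $\mathcal K$ to itself. By the Schauder–Tychonoff theorem it has a fixed point. For this population, $\mathbf S_2=\mathbf y\mathbf y^T\overset d=\mathbf x\mathbf x^T=\mathbf S_1^0$.

The fixed point is not Gaussian, since the map changes the standard Gaussian law. If it had the form (3.1), its characteristic function would be $e^{-|\mathbf u|^2/2}F(\langle\mathbf a,\mathbf u\rangle)$ with $\mathbf a\ne0$. By $\mathcal G$-invariance, the same formula would hold with a vector not parallel to $\mathbf a$. This forces $F\equiv1$, a contradiction.

At least one projection of this population is non-Gaussian. Together with Theorem 2.1, this shows that non-Gaussian exact scalar laws exist at every sample size $n\ge2$.

## References

[1] Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* **32**, 553–605.

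[2] Bao, Z., Hu, J., Xu, X. and Zhang, X. (2022). Spectral statistics of sample block correlation matrices. arXiv:2207.06107.

[3] Bondesson, L. (1977). The sample variance, properly normalized, is $\chi^2$-distributed for the normal law only. *Sankhyā A* **39**, 303–304.

[4] Ejsmont, W. and Lehner, F. (2017). Sample variance in free probability. *J. Funct. Anal.* **273**, 2488–2520.

[5] Fischer, E. (1918). Über die Differentiationsprozesse der Algebra. *J. Reine Angew. Math.* **148**, 1–78.

[6] Golikova, N. N. and Kruglov, V. M. (2015). A characterisation of the Gaussian distribution through the sample variance. *Sankhyā A* **77**, 330–336.

[7] Graves, L. M. (1950). Some mapping theorems. *Duke Math. J.* **17**, 111–114.

[8] Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley, New York.

[9] Pan, G. M. (2014). Comparison between two types of large sample covariance matrices. *Ann. Inst. H. Poincaré Probab. Statist.* **50**, 655–677.

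[10] Pólya, G. (1923). Herleitung des Gaußschen Fehlergesetzes aus einer Funktionalgleichung. *Math. Z.* **18**, 96–108.

[11] Ruben, H. (1974). A new characterization of the normal distribution through the sample variance. *Sankhyā A* **36**, 379–388.

[12] Ruben, H. (1975). A further characterization of normality through the sample variance. *Sankhyā A* **37**, 72–81.

[13] Zheng, S., Bai, Z. D. and Yao, J. (2015). Substitution principle for CLT of linear spectral statistics of high-dimensional sample covariance matrices with applications to hypothesis testing. *Ann. Statist.* **43**, 546–591. arXiv:1404.6633.
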